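# Coherent Equalization of Passive Linear Quantum Systems: Polynomial Invariants and a Solution by Quadrature for Scalar Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameterization of suboptimal passive coherent equalizers due to Ugrinovskii and James leaves physical realizability as a side constraint at every frequency. We show that this constrained problem has polynomial invariants, for any number of signal fields, at performance levels above the frequency-by-frequency lower bound. For a scalar signal and a minimum phase channel with $m$ modes, they lead to a solution by quadrature. Either the optimal cost equals the explicit lower bound, or the optimal transfer function is unique and is expressed through one integral of an elementary function containing $O(m)$ real constants. In the latter case it is lossless on at most $m-1$ frequency bands, and this number is attained for every $m\ge2$. For the same channels, we describe exactly the values that suboptimal equalizers can take at finitely many points, using problems which have no side constraint.

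## 1 Introduction

This paper seeks exact solutions of the coherent equalization problem posed in [1]. A quantum signal is distorted by a passive linear channel, and a second passive quantum system must restore it. The cost is the peak over frequency of the largest eigenvalue of the error power spectrum density (PSD). It depends on one block of the equalizer transfer function, and physical realizability forces this block to be a contraction. Thus one analytic function has to satisfy two frequency domain constraints, which makes this a two-disk problem.

The main theorem of [1], Theorem 3, handles the performance constraint under a $J$-spectral factorization hypothesis. It expresses each suboptimal equalizer through a contractive parameter. However, the parameter must obey a further inequality at all frequencies, and the theorem does not determine when this is possible. The subsequent paper [2] solves the problem under a condition which makes the second constraint redundant. Reference [3] retains both constraints and obtains sufficient conditions in the form of linear matrix inequalities.

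Classical two-disk problems have been treated numerically [4] and through duality and optimality conditions [5,6,7]. Reference [8] studies approximation subject to a bound on a prescribed complementary part of the circle, and [9] proves uniqueness and an extremal property under a gain bound on the whole circle. A particular problem with a fixed lens-shaped constraint was solved by conformal mapping in [10].

In contrast with these results, we integrate the optimality conditions when both constraints are present and the data depend on frequency. The contributions are the following.

* For any number of signal fields, and levels above the pointwise lower bound, a matrix formed from an extremal equalizer and its dual variable has a characteristic polynomial with rational coefficients. The signs of its roots indicate which constraints are active (Theorem 1).
* For a scalar signal and a minimum phase channel, the side constraint of [1, Theorem 3] is eliminated. Solvability and the attainable values of suboptimal equalizers are characterized by problems with one constraint at each frequency. No factorization is assumed (Theorem 2).
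* For these channels, the extremal equalizers are rational or are given by a single quadrature (Theorem 3). This covers the optimal equalizer whenever its cost exceeds the pointwise bound. It then has at most $m-1$ lossless bands, and this bound is sharp (Theorem 4).

The duality argument is standard [5,6,14]. Reflecting an extremal function together with its dual is an idea used by Lempert [11], and the substitution in Section 5 is akin to Khrapkov's commutative factorization [12]. For vector signals we obtain a closed form only under an additional assumption on the noise (Proposition 1).

Section 2 states the problem and Section 3 derives the invariants. Sections 4 and 5 treat scalar signals, and Section 6 contains the examples.

**Notation.** $\mathbb D$ is the open unit disk, $\mathbb T=\{e^{i\theta}\}$, and $X^H(z)=X(1/\bar z)^\dagger$. $H^q$ are the Hardy spaces on $\mathbb D$, and $H^1_0=zH^1$. The disk algebra consists of the functions in $H^\infty$ continuous on $\overline{\mathbb D}$. $\mathcal T_q$ is the space of Laurent polynomials $\sum_{|j|\le q}a_jz^j$ which are real on $\mathbb T$; it is $\{0\}$ if $q<0$. The family $\mathcal E_q$ consists of $\emptyset$, $\mathbb T$ and the unions of at most $q$ open arcs. Counting zeros with multiplicity shows that $\{\kappa<0\}\in\mathcal E_q$ for $\kappa\in\mathcal T_q$. The largest eigenvalue of a Hermitian matrix is $\boldsymbol\sigma(\cdot)$.

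## 2 Coherent equalization problem

### 2.1 The channel and the equalizer

We use the model of [1]. The channel has $m$ oscillator modes, a Hurwitz state matrix $A$ and a paraunitary transfer function $G$. The received field is $y=G_{11}u+G_{12}w$, where $u$ and $y$ have $n$ components. The signal $u$ and the noise $w$ are thermal, with intensities $\Sigma_u,\Sigma_w\ge0$. We substitute $s=(1+z)/(1-z)$, so that $\mathbb T$ represents the closed frequency axis.

An equalizer is a stable rational paraunitary system. Its block acting from $y$ to the estimate of $u$, called $H_{11}$ in [1], is denoted here by $H$. The error PSD is [1]

$$P_e(H)=H\Psi H^\dagger-H\hat G-\hat G^\dagger H^\dagger+\Sigma_u^T+2I,$$

where $\Psi=G_{11}\Sigma_u^TG_{11}^H+G_{12}\Sigma_w^TG_{12}^H$ and $\hat G=G_{11}(I+\Sigma_u^T)$. The block $H$ is a contraction. Conversely, by [1, Theorem 1], every stable rational $H$ with $\|H\|_\infty<1$ is such a block of an equalizer.

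For a level $\gamma\ge0$ put $C=\Sigma_u^T+(2-\gamma^2)I$ and

$$Q_1(X)=\gamma^2I-P_e(X),\qquad Q_2(X)=I-XX^\dagger,\qquad \Phi=\begin{bmatrix}\Psi&-\hat G\\-\hat G^H&C\end{bmatrix}.$$

Both $Q_j$ are matrix concave in $X$.

Let $d(z)=\det((1+z)I-(1-z)A)$ and $\delta=dd^H$. Then $\delta\in\mathcal T_m$ and $\delta>0$ on $\mathbb T$. By the Schur complement formula, each minor of $G$ is a polynomial of degree at most $m$ divided by $d$. Also, $\Phi=\mathcal G\Phi_0\mathcal G^H$ with $\mathcal G=\mathrm{diag}([G_{11}\ G_{12}],I)$ and a constant $\Phi_0$. The Cauchy–Binet formula therefore gives

$$\delta\cdot(\text{any minor of }\Phi)\ \text{ is a Laurent polynomial of degree at most } m.\tag{1}$$

### 2.2 The formal problem statement

Let $\gamma_\circ^2$ be the infimum of $\max_{\mathbb T}\boldsymbol\sigma(P_e)$ over all equalizers, and let

$$\mathcal F_\gamma=\{H\in (H^\infty)^{n\times n}:\ Q_1(H)\ge0,\ Q_2(H)\ge0\ \text{a.e. on }\mathbb T\}.$$

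A continuous function on $\mathbb T$ is *strictly feasible* if both $Q_j$ are positive definite everywhere.

**Problem 1.** Determine $\gamma_\circ$ and describe the sets $\mathcal F_\gamma$.

**Lemma 1.** *The set $\mathcal F_\gamma$ is convex and weakly compact in $H^2$. It is nonempty if and only if $\gamma\ge\gamma_\circ$. If $\gamma>\gamma_\circ$, strictly feasible polynomials are dense in $\mathcal F_\gamma$ for locally uniform convergence.*

*Proof:* The set is convex, bounded and closed in $H^2$, hence weakly compact. It is nonempty for $\gamma>\gamma_\circ$, and so also for $\gamma=\gamma_\circ$.

Suppose a measurable $X$ satisfies $Q_j(X)\ge\epsilon I$ a.e., where $\epsilon\ge0$. By Jensen's inequality and continuity of $\Phi$, its Fejér means satisfy, uniformly on $\mathbb T$,

$$Q_1(X_k)\ge(\epsilon-o(1))I,\qquad Q_2(X_k)\ge\epsilon I.\tag{2}$$

For $H\in\mathcal F_\gamma$, the polynomials $(1-1/k)H_k$ are thus eventually strictly feasible at any level above $\gamma$. Hence $\gamma\ge\gamma_\circ$. This also yields a strictly feasible polynomial $H_0$ at each level $\gamma>\gamma_\circ$. Applying (2) to $(1-\eta)H+\eta H_0$ and letting $\eta\to0$ proves density. $\Box$

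For $\gamma>\gamma_\circ$, then, $\mathcal F_\gamma$ is the closure of the set $\mathcal H_{11,\gamma}$ parameterized in [1, Theorem 3]. We call the elements of $\mathcal F_{\gamma_\circ}$ *optimal*. They need not be rational, but the proof shows how to approach them by physical equalizers.

Optimizing each frequency separately gives the pointwise bound

$$\gamma_p^2=\max_\theta\ \min_{\|X\|\le1}\boldsymbol\sigma(P_e(e^{i\theta},X))\le\gamma_\circ^2 .$$

## 3 The framework for solving Problem 1

### 3.1 Extremal equalizers

Fix $L\ge0$ distinct nodes $z_1,\dots,z_L\in\mathbb D$, and put $p(z)=\prod_l(z-z_l)$. We call $H\in\mathcal F_\gamma$ *extremal* if no strictly feasible function in the disk algebra has the same values at the nodes.

For $L=0$, extremal means optimal. For $L\ge1$, define the value set

$$\mathcal V_\gamma=\{(H(z_1),\dots,H(z_L)):H\in\mathcal F_\gamma\}.$$

Every $H$ whose values lie on the boundary of $\mathcal V_\gamma$ is extremal, because strict feasibility survives the addition of a small polynomial.

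Given $H$, write $Q_j=Q_j(H)$ and

$$D=H\Psi-\hat G^H,\qquad V=\begin{bmatrix}H&I\end{bmatrix}\Phi\begin{bmatrix}I\\H\end{bmatrix}.$$

The function $V$ is meromorphic in $\mathbb D$. Since $-Q_1=DH^\dagger-H\hat G+C$, on $\mathbb T$ we have

$$V=D(I-H^\dagger H)-Q_1H.\tag{3}$$

**Lemma 2.** *Let $\gamma>\gamma_p$ and let $H$ be extremal. There is a matrix function $F\not\equiv0$ with $pF\in H^1_0$ such that, at almost every point of $\mathbb T$,*

$$F=D^\dagger\Lambda_1+H^\dagger\Lambda_2\quad\text{for some }\Lambda_j\ge0\text{ with }\Lambda_jQ_j=0.\tag{4}$$

*Proof:* Since $\gamma>\gamma_p$, there is a piecewise constant $X_0$ with $Q_j(X_0)\ge\epsilon I>0$. By (2), the open convex set $\mathcal U$ of strictly feasible continuous functions is nonempty. It does not meet the affine space of disk algebra functions which agree with $H$ at the nodes.

Separate these two sets by a nonzero matrix measure. The measure annihilates $p$ times the disk algebra. By the F. and M. Riesz theorem [14], it equals $F\,d\theta$ with $pF\in H_0^1$. As $H$ differs from each element of the affine space by a function in $pH^\infty$,

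$$\operatorname{Re}\int\operatorname{tr}(XF)\,d\theta\le\operatorname{Re}\int\operatorname{tr}(HF)\,d\theta\qquad\forall X\in\mathcal U.$$

This inequality extends to every measurable $X$ with $Q_j(X)\ge0$ a.e. To see this, apply (2) to $(1-\eta)X+\eta X_0$ and use dominated convergence.

Now take $X$ equal to a constant matrix $Y$ on a measurable set where $Y$ is strictly feasible, and equal to $H$ elsewhere. Let $Y$ run through a countable dense set. It follows that, almost everywhere, $H$ maximizes $\operatorname{Re}\operatorname{tr}(YF)$ subject to $Q_j(Y)\ge0$. This finite-dimensional convex problem satisfies Slater's condition, and (4) is its Karush–Kuhn–Tucker condition. $\Box$

### 3.2 Polynomial invariants

We need two facts about Hardy spaces. By Smirnov's theorem, a function in $H^q$, $q>0$, with bounded boundary values lies in $H^\infty$ [14]. By the Neuwirth–Newman theorem, a function in $H^{1/2}$ which is nonnegative a.e. on $\mathbb T$ is constant [13].

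**Theorem 1.** *Let $\gamma>\gamma_p$, let $H$ be extremal, and put $K=pp^HVF$ with $F$ from Lemma 2. Then*

$$\delta\det(\lambda I-K)=\sum_{j=0}^n(-1)^j\kappa_j\lambda^{n-j},\qquad\kappa_j\in\mathcal T_{m+j(L-1)}.\tag{5}$$

*On $\mathbb T$ all roots of (5) are real. Let $\nu_+$ and $\nu_-$ be the numbers of positive and negative roots.*

*(a) Almost everywhere, $\dim\ker Q_1\ge\nu_+$ and $\dim\ker Q_2\ge\nu_-$. If $\kappa_n\not\equiv0$, both are equalities and $\mathbb C^n=\ker Q_1\oplus\ker Q_2$ a.e.*

*(b) Let $r$ be the largest index with $\kappa_r\not\equiv0$. Then $\nu_\pm$ are constant between the zeros of $\kappa_r$. For $L=0$ we have $r\le m$, and there are at most $2(m-r)$ such zeros, whatever the value of $n$.*

*(c) Let $E=\{\kappa_1<0\}\in\mathcal E_{m+L-1}$. Then $\|H\|=1$ a.e. on $E$, and $\boldsymbol\sigma(P_e)=\gamma^2$ a.e. off $E$.*

*Proof:* Put $S=D(I-H^\dagger H)D^\dagger\ge0$. From (3), (4) and $HH^\dagger\Lambda_2=\Lambda_2$,

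$$VF=(S-Q_1HD^\dagger)\Lambda_1-Q_1\Lambda_2.\tag{6}$$

The range of $Q_1$ lies in $\ker\Lambda_1$. Hence $\ker\Lambda_1$ is invariant under $VF$, and the nonzero eigenvalues of the restriction are those of $-Q_1\Lambda_2$. They are negative, and there are $\operatorname{rank}(\Lambda_2^{1/2}Q_1\Lambda_2^{1/2})$ of them.

Furthermore, $\Lambda_1^{1/2}VF=(\Lambda_1^{1/2}S\Lambda_1^{1/2})\Lambda_1^{1/2}$. So the eigenvalues on the quotient by $\ker\Lambda_1$ are nonnegative. Thus the spectrum of $K$ is real a.e., and

$$\nu_+\le\operatorname{rank}\Lambda_1\le\dim\ker Q_1,\qquad\nu_-=\operatorname{rank}(\Lambda_2^{1/2}Q_1\Lambda_2^{1/2})\le\dim\ker Q_2.\tag{7}$$

The function $\operatorname{tr}((\delta K)^2)$ is nonnegative on $\mathbb T$, and it lies in $H^{1/2}$ after multiplication by a power of $z$. Subtract a Laurent polynomial, real on $\mathbb T$, with the same principal part at $0$, and add a large constant. The result is constant by the Neuwirth–Newman theorem. Therefore the eigenvalues of $K$ are essentially bounded on $\mathbb T$.

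By (1) and the Cauchy–Binet formula, $\delta$ times any minor of $V$ lies in $z^{-m}H^\infty$. The $j\times j$ minors of $pp^HF$ lie in $z^{j(1-L)}H^{1/j}$. Hence $z^{m+j(L-1)}\kappa_j$ lies in $H^{1/j}$, and so in $H^\infty$ by Smirnov's theorem. Since $\kappa_j$ is real on $\mathbb T$, this proves (5). By continuity the roots are real at every point of $\mathbb T$, and (b) follows.

If $\kappa_n\not\equiv0$, then $V$ is invertible and $\nu_++\nu_-=n$ a.e. A vector $v\in\ker Q_1\cap\ker Q_2$ satisfies $VH^\dagger v=0$ by (3), and $\|H^\dagger v\|=\|v\|$. So $v=0$, which together with (7) proves (a).

On $E$ we have $\nu_-\ge1$, so $Q_2$ is singular. Where $Q_1>0$, we have $\Lambda_1=0$, and $\Lambda_2\ne0$ because $F\neq0$ a.e. Then (6) gives $\kappa_1<0$. This proves (c). $\Box$

## 4 Elimination of the side constraint for scalar signals

In Sections 4 and 5 we make the following assumption.

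**Assumption 1.** $n=1$, and $G_{11}$ has no zeros in $\overline{\mathbb D}$.

We write $h,g,\psi,c,\kappa$ for $H,\hat G,\Psi,C,\kappa_1$, so that

$$Q_1(h)=2\operatorname{Re}(gh)-\psi|h|^2-c,\qquad c=\sigma_u^2+2-\gamma^2.$$

As in [1], only levels with $c>0$ are considered, since otherwise $h=0$ belongs to $\mathcal F_\gamma$. For $h\in\mathcal F_\gamma$ we then have $\operatorname{Re}(gh)\ge c/2$ on $\mathbb T$, and hence in $\mathbb D$. Thus $1/h$ and $1/g$ lie in $H^\infty$.

Consequently the minimum phase condition excludes only the trivial case $\gamma_\circ^2=\sigma_u^2+2$. Under Assumption 1, the choice $h=\epsilon/g$ shows that $c>0$ at $\gamma=\gamma_\circ$.

Put $\rho=gg^H-c\psi$. If $\gamma>\gamma_p$, then at each frequency some number $x$ satisfies $\psi|x|^2+c<2|g||x|$, and so $\rho>0$ on $\mathbb T$. Direct calculation and (3) give, on $\mathbb T$,

$$|D|^2=\rho-\psi Q_1,\qquad V=DQ_2-hQ_1.\tag{8}$$

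For extremal $h$, equation (6) reads $\kappa=\delta|p|^2(\Lambda_1|D|^2Q_2-\Lambda_2Q_1)$. Hence, almost everywhere,

$$\begin{aligned}\kappa>0&\ \Rightarrow\ Q_1=\Lambda_2=0,\quad Q_2>0,\ \Lambda_1>0;\\ \kappa<0&\ \Rightarrow\ Q_2=\Lambda_1=0,\quad Q_1>0,\ \Lambda_2>0.\end{aligned}\tag{9}$$

Expanding $Q_j$ about $h$ and using (4), we also obtain, for any $k$,

$$2\operatorname{Re}((h-k)F)=\Lambda_1\big(Q_1(k)+\psi|k-h|^2\big)+\Lambda_2\big(Q_2(k)+|k-h|^2\big).\tag{10}$$

**Lemma 3.** *Let $\gamma>\gamma_p$, $c>0$, and let $h$ be extremal. If $\kappa\equiv0$, then $h$ is a unimodular constant with $Q_1\equiv0$. There are at most two such constants. If $L=0$, then $\kappa$ takes both signs.*

*Proof:* If $\kappa\equiv0$, then $V=0$ a.e. Since $F\ne0$ a.e., one of $Q_1,Q_2$ vanishes at almost every point, and then (8) shows that both do. As $h,1/h\in H^\infty$ and $|h|=1$ a.e., $h$ is constant. At a fixed frequency, the equations $|h|=1$ and $2\operatorname{Re}(gh)=c+\psi$ have at most two solutions.

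Let $L=0$, so that $\int kF\,d\theta=0$ for all $k\in H^\infty$. Suppose that $\kappa\not\equiv0$ has only one sign. Choose $k=0$ if $\kappa\le0$. If $\kappa\ge0$, choose $k=c/g$, for which $Q_1(k)=c\rho/|g|^2>0$. By (9), the right side of (10) is positive a.e., although its integral is zero.

Finally suppose that $\kappa\equiv0$, and put $x=gh-c$. The equations $Q_1=Q_2=0$ give $h\bar D=\bar x$. At each frequency there is a strictly feasible number $k$, and it satisfies

$$\operatorname{Re}((h-k)\bar h)>0,\qquad\operatorname{Re}((h-k)\bar D)>0.$$

Therefore $x\notin(-\infty,0]$ on $\mathbb T$. By the argument principle the same holds in $\mathbb D$, so the principal root $\sqrt x$ lies in $H^\infty$. But

$$\sqrt x\,hF=\Lambda_1|x|\,\overline{\sqrt x}+\Lambda_2\sqrt x$$

has positive real part a.e. and zero integral, a contradiction. $\Box$

For a union of arcs $E$, consider the relaxation with one constraint at each frequency,

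$$\mathcal F_\gamma(E)=\{h\in H^\infty:\ |h|\le1\text{ a.e. on }E,\quad P_e(h)\le\gamma^2\text{ a.e. off }E\}.$$

Let $\mathcal V_\gamma(E)$ be its value set at the nodes, and let $\gamma(E)=\inf\{\gamma\ge0:\mathcal F_\gamma(E)\ne\emptyset\}$.

If $\psi>0$ on $\mathbb T$ and $\gamma>\gamma_p$, this is a Nehari problem; cf. [8]. Indeed, let $O_E$ be outer with modulus $1$ on $E$ and $\psi/\sqrt\rho$ off $E$. Let $\phi_E$ equal $0$ on $E$ and $O_E\bar g/\psi$ off $E$. By (8),

$$\mathcal F_\gamma(E)=\{h\in H^\infty:\|\phi_E-O_Eh\|_\infty\le1\}.\tag{11}$$

By Nehari's theorem [14], the Hankel operator $\Gamma_E$ with symbol $\phi_E$ has norm $\operatorname{dist}(\phi_E,H^\infty)$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(a) The optimal level is*

$$\gamma_\circ=\max\Big\{\gamma_p,\ \sup_{E\in\mathcal E_{m-1}}\gamma(E)\Big\}.$$

*If $\gamma_\circ>\gamma_p$, the optimal $h$ is unique and is not rational. The supremum is then attained at $E=\{\kappa<0\}$, and $\mathcal F_{\gamma_\circ}(E)=\{h\}$.*

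*(b) Let $\psi>0$ on $\mathbb T$ and $\gamma_p^2<\gamma^2<\sigma_u^2+2$. An equalizer with $P_e<\gamma^2$ on $\mathbb T$ exists if and only if $\|\Gamma_E\|<1$ for all $E\in\mathcal E_{m-1}$.*

*(c) Let $\gamma_\circ^2<\gamma^2<\sigma_u^2+2$. For any $L\ge1$ nodes,*

$$\mathcal V_\gamma=\bigcap_{E\in\mathcal E_{m+L-1}}\mathcal V_\gamma(E).$$

*Proof:* (a) Since $\mathcal F_\gamma\subset\mathcal F_\gamma(E)$, we always have $\gamma(E)\le\gamma_\circ$. Suppose $\gamma_\circ>\gamma_p$, take an optimal $h$, and put $E=\{\kappa<0\}$. By Lemma 3, both $E$ and its complement contain arcs.

For $k\in\mathcal F_{\gamma_\circ}(E)$, the right side of (10) is nonnegative by (9) and has zero integral. Hence $k=h$ a.e. on $E$, and so $k\equiv h$. Since $P_e(h)=\gamma_\circ^2$ off $E$, the set $\mathcal F_\gamma(E)$ is empty for $\gamma<\gamma_\circ$. Finally, $|h|=1$ on one arc and $|h|<1$ a.e. on another, so $h$ is not rational.

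(b) Such an equalizer exists exactly when $\gamma>\gamma_\circ$. In that case a strictly feasible polynomial makes the norm in (11) less than one. If $\gamma\le\gamma_\circ$, take $E$ from (a). Then $\mathcal F_\gamma(E)$ has at most one element, which rules out $\|\Gamma_E\|<1$.

(c) One inclusion is clear. Let $v\notin\mathcal V_\gamma$. The set $\mathcal V_\gamma$ is compact and convex, with nonempty interior in $\mathbb C^L$. Segments from its interior points to $v$ cross its boundary at infinitely many points. Choose such a segment, from $v_0$ to $v$, whose crossing point $v_1$ is not the value vector of a constant from Lemma 3.

A function $h\in\mathcal F_\gamma$ with values $v_1$ is extremal and has $\kappa\not\equiv0$. Put $E=\{\kappa<0\}$. Since $pF\in H_0^1$, the quantity $\operatorname{Re}\int kF\,d\theta$ is a real linear function $\ell$ of the values of $k$ at the nodes.

By (9) and (10), $\ell\le\ell(v_1)$ on $\mathcal V_\gamma(E)$. The inequality is strict for strictly feasible $k$, so $\ell\neq0$. Hence $\ell(v_0)<\ell(v_1)<\ell(v)$, and $v\notin\mathcal V_\gamma(E)$. $\Box$

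## 5 Extremal equalizers in closed form

We use the reflection principle in the following form. Consider a finite sum of products of an $H^1$ function and a rational function without poles on $\mathbb T$. If it is real a.e. on an open arc, it continues analytically across that arc. If it is real a.e. on $\mathbb T$, it is rational.

Put $\Theta=1-c/(gh)$, and let $b=\sqrt\rho/|g|$ on $\mathbb T$. Then $b^2$ is rational, and

$$b^2-|\Theta|^2=cQ_1/|gh|^2.\tag{12}$$

**Lemma 4.** *Let $\gamma>\gamma_p$, $c>0$, and let $h$ be extremal with $\kappa\not\equiv0$. Then $h$ and $F$ continue analytically across every open arc on which $\kappa$ does not change sign. If $\kappa$ does not change sign on $\mathbb T$, then $h$ is rational.*

*Proof:* Where $\kappa>0$ we have $Q_1=0$, so $h\bar D=\overline{gh}-c$. Therefore $Y=gh^2F$ equals $\Lambda_1|gh|^2\bar\Theta$ there. By (12), the functions

$$Y\Theta,\qquad Y+Y\Theta^2/b^2,\qquad i(Y-Y\Theta^2/b^2)$$

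are real a.e. on an arc where $\kappa\ge0$. So $Y$ and $Y\Theta$ continue across this arc, and $h$ continues meromorphically. Since $h$ and $1/h$ are bounded in $\mathbb D$, $h$ has no zeros or poles on the arc. Hence $F$ continues analytically too.

On an arc where $\kappa\le0$, use $(F,h,1)$ in place of $(Y,\Theta,b)$. If the arc is all of $\mathbb T$, these functions are rational. $\Box$

The closed form is built from the following Laurent polynomials, which depend only on the channel and on $\gamma$:

$$N=\delta gg^H,\quad N_1=\delta\rho,\quad B=\tfrac12\delta(c+\psi),\quad e_1=N/c-B,\quad e_2=-B,\quad \Delta=B^2-\delta N.$$

The first five lie in $\mathcal T_m$, and $\Delta\in\mathcal T_{2m}$. They satisfy

$$e_1^2-\Delta=NN_1/c^2,\qquad e_2^2-\Delta=\delta N,\tag{13}$$

and both expressions are positive on $\mathbb T$.

Let a prime denote $d/d\theta=iz\,d/dz$, and define

$$\mathcal L[u]=\frac{u\Delta'-2u'\Delta}{u^2-\Delta}=\sqrt\Delta\,\Big(\log\frac{u+\sqrt\Delta}{u-\sqrt\Delta}\Big)'.\tag{14}$$

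If $E$ consists of the arcs $\alpha_j<\theta<\beta_j$, put

$$\chi_E(z)=\sum_j\Big(\frac{\beta_j-\alpha_j}{2\pi}+\frac1{\pi i}\log\frac{1-ze^{-i\beta_j}}{1-ze^{-i\alpha_j}}\Big).$$

This function is analytic in $\mathbb D$, and its real part on $\mathbb T$ is the indicator of $E$.

**Theorem 3.** *Suppose Assumption 1 holds, $\gamma_p^2<\gamma^2<\sigma_u^2+2$, and $h$ is extremal with $L$ nodes. If $\kappa\in\mathcal T_{m+L-1}$ does not take both signs, then $h$ is rational. Otherwise, with $E=\{\kappa<0\}$, there is $P\in\mathcal T_{5m+L-1}$ such that*

$$h=\frac{\delta g^H}{B+\sqrt\Delta\,\coth\Big(\dfrac12\displaystyle\int\frac{\Omega}{\sqrt\Delta}\,\frac{dz}{iz}\Big)},\tag{15}$$

$$\Omega=\frac{1-\chi_E}2\,\mathcal L[e_1]+\frac{\chi_E}2\,\mathcal L[e_2]+\frac{iP}{\kappa\,\delta NN_1}.\tag{16}$$

*Formula (15) holds, with a suitable primitive, near every point of $\mathbb D$ outside a finite set. In particular, if $\gamma_\circ>\gamma_p$, the optimal equalizer has this form with $L=0$.*

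*Proof:* The first claim follows from Lemmas 3 and 4. Suppose $\kappa$ takes both signs. On $E$, (9) gives $c+\psi<2|g|$ a.e., so $\Delta\not\equiv0$.

Put $t=\delta g^H/h-B$, which is analytic in $\mathbb D\setminus\{0\}$. Let $w$ be a local branch of $\sqrt\Delta$, and let $f=(t+w)/(t-w)$. Then $t=w\coth(\frac12\log f)$. By (14), it suffices to show that $\mathcal L[t]$ has the form (16).

Since $V=(c+\psi)h-gh^2-g^H$ and $\kappa=\delta pp^HVF$,

$$t^2-\Delta=-\frac{\delta^2g^HV}{h^2}=-\frac{N\kappa}{gh^2\,pp^HF}.\tag{17}$$

*Step 1: a linear boundary condition.* On $\mathbb T$, substitution of $t$ gives

$$|t|^2-2e_1\operatorname{Re}t+\Delta=-\frac{\delta NQ_1}{c|h|^2},\qquad|t|^2-2e_2\operatorname{Re}t+\Delta=\frac{\delta NQ_2}{|h|^2}.$$

Consider an arc without zeros of $\kappa$. Put $e=e_1$ if $\kappa>0$ there, and $e=e_2$ otherwise. By Lemma 4 and (17), $t$ is analytic and $t^2\ne\Delta$ on the arc. By (9), $t\bar t+\Delta=e(t+\bar t)$, that is,

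$$(t\pm w)(\bar t\pm w)=(e\pm w)(t+\bar t).$$

The left sides do not vanish. Divide the two identities and take the logarithmic derivative in $\theta$. Since $\Delta$ is real, the result is

$$2\operatorname{Re}\mathcal L[t]=\mathcal L[e].$$

The functions $\mathcal L[e_j]$ are real on $\mathbb T$. Hence

$$R=\mathcal L[t]-\tfrac12(1-\chi_E)\mathcal L[e_1]-\tfrac12\chi_E\mathcal L[e_2]$$

is analytic and purely imaginary on $\mathbb T$ away from the zeros of $\kappa$. Extend it outside the disk by $R=-R^H$.

*Step 2: poles in the disk.* For $u=t,e_1,e_2$, the quotient in (14) is locally a nonzero meromorphic function of $\sqrt{z-z_0}$. Its logarithmic derivative in $z$ is therefore $O(|z-z_0|^{-1})$. Thus $\mathcal L[u]$ has at most simple poles in $\mathbb D\setminus\{0\}$. By (13) and (17), they lie at zeros of $\kappa\delta NN_1$. At the origin $w=O(|z|^{-m})$, and so $R=O(|z|^{-m})$.

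*Step 3: singularities on the circle are poles.* Let $\zeta\in\mathbb T$ be a zero of $\kappa$, and write $z=\zeta e^{i\xi}$. For small $\xi$ with $\operatorname{Im}\xi>0$, the function $t$ is bounded, while $t'$ and $F$ are $O(1/\operatorname{Im}\xi)$. By (17), for some integer $q\ge1$,

$$|t^2-\Delta|^{-1}+|R|=O((\operatorname{Im}\xi)^{-q}).\tag{18}$$

By reflection, $R=O(|\operatorname{Im}\xi|^{-q})$ on both sides of the circle. Apply the sub-mean value inequality to $|R|^{1/(2q)}$ on the disk with centre $\xi$ and radius $|\xi|/2$. This gives $R=O(|\xi|^{-q})$, so the isolated singularity at $\zeta$ is at most a pole.

*Step 4: these poles are simple.* Suppose the order is at least two. Near $\zeta$, the functions $\mathcal L[e_j]$ are bounded and $\chi_E$ grows at most logarithmically. Hence, on the inner side,

$$(\log f)'=\mathcal L[t]/w=a\xi^{-\nu-1}(1+o(1)),\qquad a\ne0,\ \nu\ge1.$$

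On an inner ray where $\operatorname{Re}(a\xi^{-\nu})\ne0$, it follows that $|\log|f||$ grows like $|\xi|^{-\nu}$. However, $f^{\pm1}=(t\pm w)^2/(t^2-\Delta)$ are both $O(|\xi|^{-q})$ on this ray by (18). This is a contradiction.

We conclude that $\kappa\delta NN_1R$ has poles only at $0$ and $\infty$, of order at most $(m+L-1)+3m+m$. It is imaginary on $\mathbb T$, so it equals $iP$ with $P\in\mathcal T_{5m+L-1}$. The last claim of the theorem follows from Lemma 3. $\Box$

**Remark 1.** The unknowns in (15) are $\gamma$, the coefficients of $\kappa$ and $P$, and a constant of integration. Like the accessory parameters of a Schwarz–Christoffel map, they are not themselves given in closed form. A candidate can nevertheless be certified. Let $h\in\mathcal F_\gamma$ and $0\ne\kappa\in\mathcal T_{m-1}$. Suppose that $Q_1=0$ where $\kappa>0$, that $Q_2=0$ where $\kappa<0$, and that $F=\kappa/(\delta V)\in H_0^1$. Then (8) implies (4), and integrating (10) excludes any strictly feasible polynomial. Hence $\gamma=\gamma_\circ$.

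## 6 Examples

### 6.1 Channels which attain the pointwise bound

An element of $\mathcal T_{m-1}$ cannot change sign when $m\le1$. Lemma 3 therefore gives the optimal cost for single-cavity channels.

**Corollary 1.** *Under Assumption 1, if $m\le1$, then*

$$\gamma_\circ^2=\gamma_p^2=\sigma_u^2+2-\min_{\mathbb T}\ \max_{0\le x\le1}\,(2|g|x-\psi x^2).$$

The next result allows any $n$ and $m$.

**Proposition 1.** *Let $\Sigma_u=\sigma_u^2I$, $\Sigma_w=\sigma_w^2I$, and $\det G_{11}\ne0$ on $\overline{\mathbb D}$. Put $a=1/\|G_{11}^{-1}\|_\infty$ and $\psi_a=\sigma_u^2a^2+\sigma_w^2(1-a^2)$. Then*

$$\gamma_\circ^2=\min_{0\le x\le1}\big(\psi_ax^2-2(1+\sigma_u^2)ax+\sigma_u^2+2\big),\tag{19}$$

*and $H=xaG_{11}^{-1}$ is optimal for the minimizing $x$.*

*Proof:* Paraunitarity gives $\Psi=\sigma_w^2I+(\sigma_u^2-\sigma_w^2)G_{11}G_{11}^H$. For the stated $H$ we have $HH^\dagger\le x^2I$, and so $H\Psi H^\dagger\le\psi_ax^2I$. This proves the upper bound.

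At some frequency there are unit vectors with $G_{11}v=av_1$ and $G_{11}^\dagger v_1=av$. Then $\Psi v_1=\psi_av_1$. Since $\Psi\ge0$, for any contraction $X$ the number $v^\dagger P_e(X)v$ is at least the quadratic in (19) at $x=|v^\dagger Xv_1|$. $\Box$

The same proof, with $x\ge0$ unrestricted, solves the problem without the contraction constraint. Thus physical realizability increases the optimal cost exactly when $\psi_a<(1+\sigma_u^2)a$. For these dynamic channels, this establishes a noise threshold of the kind conjectured in [1, Section 6.1].

The cavity in [1, Section 6.2] has $a=0.68$ and $\sigma_u^2=0.1$. Formula (19) gives $\gamma_\circ^2=0.75776$ for $\sigma_w^2=0.2$, and $\gamma_\circ^2\approx1.8453$ for $\sigma_w^2=4$. The values $0.7057$ and $1.8122$, computed in [1] on a finite grid, therefore cannot be achieved on the whole frequency axis.

### 6.2 Channels which require $m-1$ bands

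**Theorem 4.** *For every $m\ge2$ there is a channel with $m$ modes which satisfies Assumption 1 and $\gamma_\circ>\gamma_p$, and whose optimal equalizer is lossless on exactly $m-1$ separated bands.*

*Proof:* A stable rational row of unit norm on $\mathbb T$ can be completed to a stable paraunitary matrix of the same McMillan degree [15]. So it suffices to specify the first row of $G$.

*Step 1: two modes.* Take $\sigma_u^2=0$ and $g=G_{11}=(6+z)^2/100$. Let a noise of intensity one enter with gain $(4+3z)/10$. Complete the row with a vacuum input whose gain is a quadratic spectral factor.

On $\mathbb T$ we have $0<\psi\le|g|$ and $2|g|-\psi=0.49$. At every frequency, the minimum of $P_e$ over the unit disk is thus $1.51$, attained only when $gh=|g|$. A nonconstant real function cannot lie in $H^\infty$, so $\gamma_\circ^2>\gamma_p^2=1.51$. By Lemma 3, the optimal $h$ has exactly one band $E$.

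We record two facts at the level $\gamma_\circ$. First, by (12), the moduli of the points of the disk $\{Q_1\ge0\}$ range from $\mu=c/(|g|(1+b))$ to $c/(|g|(1-b))$. The extremes correspond to $\Theta=-b$ and $\Theta=b$. The unimodular point $\bar g/|g|$ is interior to this disk. Hence $\mu<1$, and no feasible point has $\Theta=b$. The same holds at slightly higher levels.

Second, $\Theta=-b$ cannot hold on an arc. Otherwise $\Theta^2=b^2$ would be a nonconstant function in $H^\infty$, real on $\mathbb T$. By Lemma 4, there are therefore an open arc $I_0\subset\{\kappa>0\}$ and a constant $\eta$ with $\mu<\eta<|h|$ on $I_0$.

*Step 2: narrow notches.* Choose $m-2$ open arcs $I_j$ with disjoint closures inside $I_0$, and points $\zeta_j\in I_j$. Put

$$u_\epsilon=\prod_{j=1}^{m-2}\Big(1-\frac{(1-\eta)\epsilon}{1+\epsilon-\bar\zeta_jz}\Big).$$

Each factor has modulus in $[\eta,1]$ on $\overline{\mathbb D}$ and equals $\eta$ at $\zeta_j$. As $\epsilon\to0$, it tends to $1$ uniformly outside any neighbourhood of $\zeta_j$.

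Follow the channel by the filter $u_\epsilon$, with its losses coupled to vacuum. The new channel has at most $m$ modes and satisfies Assumption 1. In the variable $k=u_\epsilon h$, its equalization problem is that of Step 1 with the stronger constraint $|k|\le|u_\epsilon|$. Its optimal level thus satisfies $\gamma_\epsilon\ge\gamma_\circ$.

For small $\epsilon$ we have $\mu<|u_\epsilon|$ on $\mathbb T$, so the new pointwise bound is below $\gamma_\circ$. The preceding results therefore apply. Let $k_\epsilon$ be the optimal $k$, and let $\kappa_\epsilon$ be its polynomial.

*Step 3: convergence.* Fix $\gamma>\gamma_\circ$ and a strictly feasible polynomial $k_0$ for the channel of Step 1. Choose numbers $a_j$ which are strictly feasible at $\zeta_j$ and satisfy $|a_j|<\eta$. Put

$$k=k_0+\sum_j\varphi_j\,(a_j-k_0),\qquad\varphi_j=1-\Big(1-\Big(\frac{1+\bar\zeta_jz}2\Big)^M\Big)^\tau.$$

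For small $\tau>0$, the values of $\varphi_j$ lie in an arbitrarily small neighbourhood of $[0,1]$, for all $M$. Also $\varphi_j(\zeta_j)=1$, and $\varphi_j\to0$ uniformly away from $\zeta_j$ as $M\to\infty$. By convexity, for small $\tau$ and large $M$, $k$ is strictly feasible and $|k(\zeta_j)|<\eta$. Then $|k|<|u_\epsilon|$ on $\mathbb T$ for small $\epsilon$. Hence $\gamma_\epsilon\to\gamma_\circ$.

By Lemma 1 and uniqueness, $k_\epsilon\to h$ weakly in $H^2$. On $E$ we have $|k_\epsilon|\le1=|h|$. Off $E$, (8) gives $|\psi k_\epsilon-\bar g|^2\le|\psi h-\bar g|^2+o(1)$ uniformly. So the convergence is strong, and we may pass to a sequence along which it holds a.e.

By (9), eventually $\kappa_\epsilon<0$ somewhere in $E$, and $\kappa_\epsilon>0$ somewhere in each component of $I_0\setminus\bigcup_{j\ge1}\bar I_j$.

*Step 4: each notch creates a band.* Suppose that $\kappa_\epsilon\ge0$ on some $I_j$, $j\ge1$, along a subsequence. Let $\Theta_\epsilon,b_\epsilon$ be the quantities in (12) for the new channel. By Lemma 4, $\Theta_\epsilon$ is analytic on $I_j$, with $|\Theta_\epsilon|=b_\epsilon$ and $\Theta_\epsilon\ne b_\epsilon$. It thus has a continuous argument in $(0,2\pi)$ there, as does $\Theta$.

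Let $O_\epsilon$ be the outer function with modulus $b_\epsilon$ and $O_\epsilon(0)>0$. Since $b_\epsilon\to b$ in $C^1$, the functions $\log O_\epsilon$ converge uniformly. The quotient $\Theta_\epsilon/O_\epsilon$ is bounded by one in $\mathbb D$ and unimodular on $I_j$. By the Cauchy–Riemann equations, its argument is nondecreasing there.

Monotone functions which converge a.e. to a continuous limit converge at every interior point. Therefore $k_\epsilon(\zeta_j)\to h(\zeta_j)$. This contradicts $|k_\epsilon(\zeta_j)|\le\eta<|h(\zeta_j)|$.

Thus $\{\kappa_\epsilon<0\}$ eventually has at least $m-1$ components, separated by arcs where $\kappa_\epsilon>0$. By Theorem 1 it has exactly $m-1$, and the channel has no realization with fewer than $m$ modes. $\Box$

## 7 Conclusions

Above the pointwise bound, the optimality conditions of passive coherent equalization have polynomial invariants whose degrees are controlled by the numbers of channel modes and interpolation nodes. For scalar signals and minimum phase channels, these invariants reduce the two constraints to one at each frequency. They also turn the boundary condition into a linear one, which is solved by a quadrature.

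For vector signals, Theorem 1 provides the invariants, but we have integrated the problem only in the setting of Proposition 1. A closed form for general vector channels remains open.
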